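# k-fold cross-validation beats the oracle for large non-Gaussian covariance matrix estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-validated covariance estimators are usually judged by how closely they approach the oracle, which keeps the sample eigenvectors and chooses the eigenvalues with knowledge of the population matrix. We ask whether they can do better. For an inverse Wishart population and a rotationally invariant multiplicative noise with finite fourth moment, we prove a dichotomy in the high-dimensional limit, for every aspect ratio. If the norm of the noise concentrates, as for Gaussian data, no number of folds improves on the oracle. If the rescaled norm has any non-constant positive limit, the $k$-fold estimator has a strictly smaller Frobenius error than the oracle for all sufficiently large fixed $k$. The optimal number of folds then stays bounded as the dimension grows. The proof rests on a sum-of-squares identity related to the monotonicity of free Fisher information. For general well-conditioned populations, we also exhibit noises for which two folds divide the oracle error by almost four.

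## 1 Introduction

When the number of variables $n$ is comparable to the number of observations $t$, the sample covariance matrix must be cleaned before use. Most cleaning methods keep its eigenvectors and correct its eigenvalues. The best such correction, computed with the true covariance in hand, is called the oracle. Ledoit and Péché [1] found its limit for noise with independent entries, which led to nonlinear shrinkage [2]. Bun, Allez, Bouchaud and Potters [3] extended the formula to general multiplicative noise by the replica method.

Cross-validation (CV) imitates the oracle without any formula: eigenvectors come from a train set and eigenvalues from a test set [4, 5, 6]. One split gives the holdout estimator, and an average of $k$ splits gives the $k$-fold estimator. Lam [5] gave conditions under which the holdout matches nonlinear shrinkage. For Gaussian data and an inverse Wishart population, Lamrani, Bongiorno and Potters [7] found an optimal train-test ratio of order $\sqrt n$. Lamrani, Collins and Bouchaud [8] derived the holdout error for rotationally invariant noise and found the same order under a linear approximation.

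In these results the oracle is the target. Yet the $k$-fold estimator defined in [7, 8] averages matrices with different eigenbases, so the oracle need not bound its error from below. It is remarked in [7] that CV might outperform Ledoit–Péché cleaning on non-Gaussian or non-stationary data, and that no theory supports this. Estimators that normalize each observation do improve on nonlinear shrinkage in heavy-tailed simulations [9]. The $k$-fold estimator has no such step, and each of its terms takes its eigenvectors from fewer data than the oracle does.

We determine exactly when it beats the oracle in the model of [8]. Shortening the train set and averaging the folds both change the error at order $1/k$. For Gaussian data the two effects cancel. We show that the balance favors CV as soon as the norm of the noise fluctuates in the limit, however slightly (Theorem 2).

Two ideas come from the study of entropy along the central limit theorem. One is the variance drop inequality [10, 11]. The other is the complex-analytic argument of Shlyakhtenko and Tao [12], who write the derivative of free Fisher information along convolution powers as a double integral of definite sign. We need an identity of this kind for a different functional and a different flow.

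Section 2 sets up the model and its limiting spectral measures. Section 3 proves the dichotomy, and Section 4 treats particular noises. The resolvent computations are in the Appendix.

## 2 Definitions

### 2.1 Oracle and CV estimators

We write $\tau=\frac1n\mathrm{Tr}$ and $\|M\|^2=\tau(MM^*)$. In the high-dimensional limit $n/t\to q\in(0,\infty)$, and we put $s=1/q$.

**Definition 2.1.** Fix $p>0$, $c=p/(1+p)$ and $t^*=\lfloor n/c\rfloor$. The inverse Wishart population is $\Sigma=W^{-1}$, where $W=\frac{1+p}{t^*}\Gamma\Gamma^T$ and $\Gamma$ is an $n\times t^*$ standard Gaussian matrix.

Recall that $\tau(\Sigma)\to1$ and $\tau(\Sigma^2)\to1+p$ in $L^2$. Every fixed moment of the operator norms of $\Sigma$ and $W$ is bounded for large $n$.

**Definition 2.2.** The observations are $y_j=\sqrt\Sigma\,\xi_j$, $1\le j\le t$. The $\xi_j$ are independent of $\Sigma$ and are i.i.d. copies of a rotationally invariant vector $\xi$ with $\mathbb E\,\xi\xi^T=\mathbb 1$. We assume that $|\xi|^2/n$ converges in law to a variable $w>0$, and that
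$$\gamma_n:=\frac{\mathbb E|\xi|^4}{n(n+2)}\longrightarrow\gamma:=\mathbb Ew^2<\infty .$$
In particular $\mathbb Ew=1$. We put $E=\frac1t\sum_jy_jy_j^T$ and $S=\frac tnE$.

**Definition 2.3.** Let $V=(v_1|\dots|v_n)$ be an eigenbasis of $E$, chosen uniformly at random on the kernel. The oracle is
$$\Xi^O=V\,\mathrm{Diag}(V^T\Sigma V)V^T .$$
Split the data into $k$ folds whose sizes differ by at most one. Let $S_l$, $V_l$ and $\Xi_l^O$ be the objects above computed without fold $l$, and let $E_{\mathrm{out},l}$ be the sample covariance of fold $l$. The holdout and $k$-fold estimators are
$$\Xi^H_l=V_l\,\mathrm{Diag}(V_l^TE_{\mathrm{out},l}V_l)V_l^T,\qquad \Xi^{CV}=\frac1k\sum_{l=1}^k\Xi_l^H .$$

Given $\Sigma$ and a vector $v$, the variable $(v^Ty_j)^2$ has mean $v^T\Sigma v$ and variance $(3\gamma_n-1)(v^T\Sigma v)^2$. As in [8], a fold of size $t_{\mathrm{out}}$ therefore satisfies
$$\mathbb E\|\Xi_l^H-\Xi_l^O\|^2=\frac{3\gamma_n-1}{t_{\mathrm{out}}}\,\mathbb E\|\Xi_l^O\|^2. \tag{1}$$

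**Lemma 1** (variance drop [10, 11]). *Let $F_1,\dots,F_k$ be square-integrable vector-valued functions of $k$ independent variables, with $F_l$ not depending on the $l$-th. Then*
$$\mathrm{Var}\Big(\frac1k\sum_lF_l\Big)\le\frac{k-1}{k^2}\sum_l\mathrm{Var}(F_l).$$

Indeed, each non-constant Hoeffding component occurs in at most $k-1$ of the $F_l$.

### 2.2 Limiting spectral measures

Put $r_z(x)=(x-z)^{-1}$, and $\hat\vartheta(z)=\int r_z\,d\vartheta$ for a finite measure $\vartheta$. Values on the real axis are limits from the upper half-plane $\mathbb C^+$. Values below the axis are defined by conjugation.

**Theorem 1** (Biane [13]). *Let $\varsigma\ne0$ be a finite positive measure, $\kappa\in\mathbb R$ and $Z(\omega)=\omega+\kappa-\hat\varsigma(\omega)$. For $z\in\mathbb C^+$, the equation $Z(\omega)=z$ has a unique solution $\omega(z)\in\mathbb C^+$, which extends continuously to real $z$. The function $\omega(z)-z+\kappa$ is bounded by $\varsigma(\mathbb R)^{1/2}$ and equals $\hat\sigma_0(z)$ for a finite positive measure $\sigma_0$. For real $x$, the equation $Z(\omega)=x$ has a solution in $\mathbb C^+$ exactly when $\omega(x)\in\mathbb C^+$, and $\omega(x)$ is then the only one.*

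We apply this to
$$\Psi(\omega)=s\,\mathbb E\frac{w}{w-\omega},\qquad B=\frac{(1+p)\Psi}{1+p\Psi},\qquad Z(\omega)=\omega\,(1-B(\omega)). \tag{2}$$
To check the hypothesis, view $w$ as a multiplication operator on $L^2(\mathbb P)$ and put $v=\sqrt{sw}$. Then $B(\omega)=(1+p)\,v^*(w+pvv^*-\omega)^{-1}v$. So $B=\hat\vartheta$ for a measure on $[0,\infty)$ of mass $\kappa=(1+p)s$ and first moment $(1+p)(s\gamma+ps^2)$, and we can take $\varsigma=x\vartheta$.

With $\omega=\omega(z)$, define
$$\begin{gathered}b=B(\omega)=1-\frac z\omega,\qquad e=-\frac1\omega,\qquad m=\frac{e}{1-cb},\qquad C=\omega-z=\omega b,\\ a=s\,\mathbb E\frac{w}{1+we}=-\frac{C}{(1+p)(1-cb)} .\end{gathered}\tag{3}$$
Let $G=(S-z)^{-1}$ and $\bar G=(a\Sigma-z)^{-1}$. A subscript $i$ on these quantities means evaluation at $z_i$.

**Proposition 1.** *For non-real $z$ and $z_1\neq z_2$, we have in $L^2$*
$$\tau(G)\to m,\qquad\tau(\Sigma G)\to e,\qquad \big\|\mathbb E[G\mid\Sigma]-\bar G\big\|\to0,$$
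$$\tau(\Sigma G_1\Sigma G_2)\to(1+p)(1-cb_1)(1-cb_2)\frac{e_1-e_2}{z_1-z_2}. \tag{4}$$

Limits like the first three are standard [3, 14]. The Appendix proves all four under our assumptions.

Let $\lambda_i$ be the eigenvalues of $S$. The measures $\frac1n\sum_i\delta_{\lambda_i}$ and $\frac1n\sum_i(v_i^T\Sigma v_i)\delta_{\lambda_i}$ have bounded expected first moments. They therefore converge in probability to probability measures $\rho$ and $\nu$ on $[0,\infty)$, and
$$m=\hat\rho,\qquad e=\hat\nu,\qquad b=\hat\mu,\qquad C=\hat\sigma_0-\kappa,\qquad a=s-\hat\sigma. \tag{5}$$
Here $\mu=x\nu$ has mass $\kappa$. The positive measure $\sigma$ exists because $-a$ maps $\mathbb C^+$ into itself and $s-a\sim s\gamma e$ as $z\to i\infty$.

**Lemma 2.** *We have $c|b|^2\le1$, and $b$ extends continuously to $\mathbb R\setminus\{0\}$. On $(0,\infty)$, $\nu$ has density $\operatorname{Im}b/(\pi x)$. The atoms at zero are*
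$$u_0:=\nu(\{0\})=\frac{(1-s)_+}{1+ps},\qquad\rho(\{0\})=(1-s)_+ .$$
*Moreover $\nu=f\rho$, where*
$$f(x)=(1+p)|1-cb(x)|^2\quad(x>0),\qquad f(0)=\frac{1+pu_0}{1+p}. \tag{6}$$

*Proof.* On $\mathbb C^+$ we have $\operatorname{Im}b>0$ and
$$\operatorname{Im}(z\bar a)=s\,\mathbb E\frac{w(\operatorname{Im}z+w\operatorname{Im}b)}{|1+we|^2}>0 .$$
By (3), $\operatorname{Im}(z/a)=(1+p)(|b|^{-2}-c)\operatorname{Im}b$, which gives the bound. Since $z=\omega(1-b)$, it follows that $\omega(x)\ne0$ for $x\neq0$, hence the continuity.

Next, $1+ze=b$, $1+zm=\Psi(\omega)$ and $\operatorname{Im}b=(1+p)|1-cb|^2\operatorname{Im}\Psi(\omega)$. Stieltjes inversion gives the claims on $(0,\infty)$.

Finally, $u_0=\lim_{x\uparrow0}(1-b(x))$, and $\omega<0$ on the negative axis. If $\omega(0)<0$, then $u_0=0$ and $1=\Psi(\omega(0))<s$. If $\omega(0)=0$, then $\Psi\to s$ and $u_0=(1-s)/(1+ps)$. In both cases $\rho(\{0\})=u_0/(1-c+cu_0)$ by (3). ∎

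**Definition 2.4.** For $x>0$, put
$$u=1-b=X-iY,\qquad H=|u|^2,\qquad\varphi=\frac Hx=\frac{x}{|\omega|^2},\qquad\langle F\rangle=\int_{x>0}F\,d\nu=\frac1\pi\int_0^\infty FY\frac{dx}x .$$
Since $d\sigma_0=\frac1\pi\operatorname{Im}\omega\,dx$, we have $\mu=\varphi\sigma_0$. Define
$$J(s)=\langle H\rangle,\qquad A(s)=\big\langle H\,(1-2c\operatorname{Re}b-c|b|^2)\big\rangle,$$
$$\Delta(s)=\iint\Big(\frac{\varphi(x)-\varphi(y)}{x-y}\Big)^2\big(1-c+cH(y)\big)\,d\sigma_0(x)\,d\sigma_0(y)\in[0,\infty].$$

**Lemma 3.** *(a) For every real polynomial $F$, $\ \langle\operatorname{Im}F(b)/Y\rangle=F(1-u_0)-F(0)$.*

*(b) As functions of $(w,s)\in L^2\times(0,\infty)$, the quantities $\omega(z)$ for $z\in\mathbb C^+$, $Y(x)$, $J$, $A$ and $\|g-f\|_{L^2(\rho)}$ for bounded $g$ are continuous, and $\Delta$ is lower semicontinuous.*

*Proof.* (a) Integrate $F(b(z))/z$ around a half-annulus and take imaginary parts. The function $b$ is bounded and real on the negative axis. Along rays it tends to $0$ at infinity and to $1-u_0$ at the origin.

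(b) Let $(w_j,s_j)\to(w,s)$. Then $Z_j\to Z$ locally uniformly on $\mathbb C^+$. By Hurwitz's theorem and Theorem 1, $\omega_j(z)\to\omega(z)$ whenever $\omega(z)\in\mathbb C^+$, including for real $z$. If $\omega(x)$ is real, the bounded sequence $\omega_j(x)$ has no limit point in $\mathbb C^+$. Thus $Y_j\to Y$ everywhere and $b_j\to b$ on $\{Y>0\}$. Scheffé's lemma gives $\nu_j\to\nu$ in total variation. Since $b$, $f$ and $1/f$ are uniformly bounded, the continuity claims follow. Fatou's lemma handles $\Delta$. ∎

**Remark 1.** We call $(w,s)$ *regular* if $w$ takes finitely many values and $s\ne1$. Then $Z$ is rational and $Z'(\omega(0))>0$, so $\omega(x)$ is real for $x$ near $0$ and near $\infty$. Hence $\mu$, $\sigma_0$ and $\sigma$ have bounded densities on a finite union $K\subset(0,\infty)$ of compact intervals, which stays away from $0$ and $\infty$ locally uniformly in $s$.

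Being algebraic and continuous, $\omega$ is analytic across $K$ except at finitely many points $x_0$. At those points, Puiseux expansions give $\omega'(z)=O(|z-x_0|^{-\alpha})$ with $\alpha<1$. In particular $b$, $f$ and $\varphi$ are Hölder on $K$. We compute in the regular case and then pass to the limit with Lemma 3(b).

## 3 Frobenius error of the k-fold method and optimal number of folds

Each train set corresponds to the parameter $s_k=s(1-1/k)$. We compute the oracle error, bound the gain from averaging, and compare it with the cost of replacing $s$ by $s_k$. For fixed $k$, write
$$R_k=\limsup_{n\to\infty}\mathbb E\|\Xi^{CV}-\Sigma\|^2 .$$

### 3.1 Oracle error

**Proposition 2.** *For bounded continuous $g$, $\ \mathbb E\|\Xi^O-g(S)\|^2\to\|f-g\|^2_{L^2(\rho)}$. Moreover,*
$$\mathbb E\|\Xi^O-\Sigma\|^2\to R(s):=p-pc\,J(s),\qquad J=\frac{1-u_0^3}{3}+\frac43\langle Y^2\rangle. \tag{7}$$

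*Proof.* We use an argument familiar from quantum ergodicity. The measures
$$\Lambda_n=\mathbb E\,\frac1n\sum_{i,j}(v_i^T\Sigma v_j)^2\,\delta_{(\lambda_i,\lambda_j)}$$
are tight, so they converge to a measure $\Lambda$ with double Stieltjes transform (4). Let $\chi$ be continuous with compact support in $(0,\infty)$. The function
$$(\lambda,\lambda')\mapsto\frac\eta\pi\int\chi(x)\,r_{x+i\eta}(\lambda)\,r_{x-i\eta}(\lambda')\,dx$$
is bounded by $\sup|\chi|$ and tends to $\chi(\lambda)\mathbf 1_{\lambda=\lambda'}$ as $\eta\downarrow0$. Integrating it against $\Lambda$ and using (4) gives
$$\int_{\lambda=\lambda'}\chi\,d\Lambda=\int\chi f\,d\nu=\int\chi f^2d\rho .$$
By the portmanteau theorem, the eigenvalues in $[\epsilon,1/\epsilon]$ contribute at most $\int_{x>0}f^2d\rho+o(1)$ to $\mathbb E\|\Xi^O\|^2$.

The kernel of $S$ has dimension at least $(n-t)_+$, and $\rho(\{0\})=(1-s)_+$. So the nonzero eigenvalues outside $[\epsilon,1/\epsilon]$ form a vanishing fraction as $n\to\infty$ and then $\epsilon\to0$, and their contribution vanishes. It also follows that the kernel has relative dimension tending to $(1-s)_+$ and carries a share of $\tau(\Sigma)$ tending to $u_0$. If $s<1$, a uniform unit vector $v$ of the kernel thus has $v^T\Sigma v\to u_0/(1-s)=f(0)$. Altogether, $\limsup\mathbb E\|\Xi^O\|^2\le\int f^2d\rho$.

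Since $\tau(\Xi^Og(S))=\tau(\Sigma g(S))$,
$$0\le\mathbb E\|\Xi^O-g(S)\|^2=\mathbb E\|\Xi^O\|^2-\int f^2d\rho+\|f-g\|_{L^2(\rho)}^2+o(1).$$
Taking $g$ close to $f$ shows that $\mathbb E\|\Xi^O\|^2\to\int f^2d\rho$, which proves the first claim.

For $x>0$ we have $(1+p)f=1+2pX+p^2H$. Lemma 3(a) with $F=(1-b)^2$ and $F=(1-b)^3$ gives
$$\langle2X\rangle=1-u_0^2,\qquad\langle3H-4Y^2\rangle=1-u_0^3 .$$
Hence $\int f^2d\rho=\int f\,d\nu=1+pcJ$. Now (7) follows from $\|\Xi^O-\Sigma\|^2=\|\Sigma\|^2-\|\Xi^O\|^2$. ∎

### 3.2 Gain from averaging the folds

**Proposition 3.** *For every $k\geq2$,*
$$R_k\le R(s_k)-\frac{pc}{k}\,A(s_k). \tag{8}$$

**Remark 2.** By (1), $R(s_k)$ is the limiting error of a single holdout. The second term is a guaranteed gain from averaging.

*Proof.* Throughout this proof, all limiting objects are taken at $s_k$. Let $\mathcal R$ be the space of real-valued finite linear combinations of the $r_z$, $z\notin\mathbb R$. Put
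$$T_\vartheta g(x)=\int\frac{g(x)-g(y)}{x-y}\,d\vartheta(y),\qquad\text{so that}\quad T_\vartheta r_z=-\hat\vartheta(z)\,r_z .$$

*Step 1: the variance of one fold.* We have $\bar G_1-\bar G_2=\bar G_1[(z_1-z_2)-(a_1-a_2)\Sigma]\bar G_2$. With Proposition 1 and (5), this gives
$$\mathbb E\tau(G_1G_2)-\mathbb E\tau\big(\mathbb E[G_1|\Sigma]\,\mathbb E[G_2|\Sigma]\big)=\mathbb E\tau(\Sigma\bar G_1\bar G_2)\int r_{z_1}r_{z_2}\,d\sigma+o(1).$$
The case $z_1=z_2$ follows by equicontinuity. For $g=\sum_i\alpha_ir_{z_i}\in\mathcal R$, the matrix $F_x=\sum_i\alpha_ir_{z_i}(x)\bar G_i$ is real symmetric, and
$$\mathbb E\,\mathrm{Var}(g(S_l)\mid\Sigma)=\int\mathbb E\tau(\Sigma F_x^2)\,d\sigma(x)+o(1).$$
Now $\mathbb E\tau(\Sigma)\to1$ and $\mathbb E\tau(\Sigma F_x)\to-T_\nu g(x)$. By Cauchy–Schwarz,
$$\|g\|^2_{L^2(\rho)}\ \ge\ \liminf_n\mathbb E\,\mathrm{Var}(g(S_l)\mid\Sigma)\ \ge\ \|T_\nu g\|^2_{L^2(\sigma)} . \tag{9}$$
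In particular, $T_\nu$ extends to a contraction from $L^2(\rho)$ to $L^2(\sigma)$.

*Step 2: averaging.* Condition on $\Sigma$. Apply convexity to the squared bias and Lemma 1 to the variance:
$$\mathbb E\Big\|\frac1k\sum_lg(S_l)-\Sigma\Big\|^2\le\frac1k\sum_l\Big(\mathbb E\|g(S_l)-\Sigma\|^2-\frac1k\,\mathbb E\,\mathrm{Var}(g(S_l)\mid\Sigma)\Big).$$
Let $n\to\infty$ and then $g\to f$ in $L^2(\rho)$. By (1), (9) and Proposition 2,
$$R_k\le R(s_k)-\frac1k\|T_\nu f\|^2_{L^2(\sigma)} .$$

*Step 3: we show that $\|T_\nu f\|^2_{L^2(\sigma)}=pcA$.* For $g\in\mathcal R$, the norm $\|T_\nu g\|_{L^2(\sigma)}$ is continuous in the parameters, and it differs from $\|T_\nu f\|_{L^2(\sigma)}$ by at most $\|f-g\|_{L^2(\rho)}$. By Lemma 3(b), it is enough to treat the regular case.

In that case $T_\nu$, $T_\mu$ and $T_{\sigma_0}$ map Hölder functions on $K\cup\{0\}$ boundedly into $L^\infty(K)$. Any Hölder function is approximated by $\mathcal R$ in Hölder norms of smaller exponent. So the extension of $T_\nu$ agrees with its integral formula on such functions, and for all three measures
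$$T_\vartheta g=\widehat{g\vartheta}-g\,\hat\vartheta\quad\text{on }K. \tag{10}$$

Put $h=2X$ on $K$, $h(0)=u_0$ and $\varphi(0)=0$. Then $(1+p)f=1+ph+p^2x\varphi$. Stieltjes inversion gives $\widehat{h\nu}=-ze^2$, so by (10)
$$T_\nu h=-xe^2+2xe\operatorname{Re}e=x|e|^2=\varphi .$$
Directly from the definition, $T_\nu(x\varphi)=\varphi+T_\mu\varphi$. Hence
$$T_\nu f=p\,U\varphi,\qquad U:=1+cT_\mu .$$

For Hölder functions $g_1,g_2$ we claim that
$$(1+p)\int Ug_1\,Ug_2\,d\sigma=\int g_1\,Ug_2\,d\sigma_0-c\int g_1\,(\kappa g_2+T_{\sigma_0}g_2)\,d\mu .$$
By approximation it suffices to take $g_i=r_{z_i}$. By (3) and (5), both sides then equal
$$\frac{(1-cb_2)C_1-(1-cb_1)C_2}{z_1-z_2}.$$

Take $g_1=g_2=\varphi$ and recall that $\varphi\sigma_0=\mu$. Symmetrizing the double integral gives $\int T_\mu\varphi\,d\mu=-2\int\varphi\operatorname{Re}b\,d\mu$. Since $\varphi\omega=1-\bar b$, equation (10) gives
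$$\kappa\varphi+T_{\sigma_0}\varphi=b-\varphi C=b(1-\varphi\omega)=|b|^2 .$$
Therefore
$$(1+p)\|U\varphi\|_{L^2(\sigma)}^2=\int\varphi\,(1-2c\operatorname{Re}b-c|b|^2)\,d\mu=A,$$
and $\|T_\nu f\|^2_{L^2(\sigma)}=p^2A/(1+p)=pcA$. ∎

### 3.3 Cost of a shorter train set

**Proposition 4.** *For $0<s'<s$,*
$$J(s)-J(s')\le\int_{s'}^s\big(A(r)-\Delta(r)\big)\frac{dr}r . \tag{11}$$
*Equality holds when $w$ takes finitely many values.*

**Remark 3.** At $p=0$ we have $A=J$, and $s\mapsto\nu$ is a free convolution semigroup. By (7), $J$ is then a weighted variant of free Fisher information, and (11) says that $J(s)/s$ is non-increasing. This is the analogy with [12].

*Proof.* First let $(w,s)$ be regular. Put
$$D=x\partial_x,\qquad P(b)=b(1-cb),\qquad\Omega=2Y(Y\,DX-X\,DY).$$

*Step 1: the derivative of $J$.* At fixed $\omega$, (2) gives $s\partial_sB=P(B)$. Differentiating $b=B(x/(1-b))$ in $x$ and in $s$ yields, almost everywhere on $\{Y>0\}$,
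$$s\partial_sb=P(b)\Big(1+\frac{Db}{u}\Big),\qquad P(b)=1-c+(2c-1)u-cu^2 .$$
The function $Y^3$ is bounded, semialgebraic in $(x,s)$ and continuous in $s$. Its number of monotonicity intervals in $s$ is therefore bounded uniformly in $x$. So $J$ is locally absolutely continuous away from $s=1$, and (7) can be differentiated under the integral for almost every $s$:
$$sJ'=u_0^2P(1-u_0)+\Big\langle4Y^2(1-2c+2cX)-2(1-c)\frac\Omega H+4(2c-1)Y\,DY-4cY\,D(XY)\Big\rangle. \tag{12}$$

*Step 2: $\Delta$ as a single integral.* Let $\beta=(1-c+cH)\sigma_0=(1-c)\sigma_0+cx\mu$. Replace $(x-y)^2$ by $(x-y)^2+\eta^2$ in the definition of $\Delta$. The result increases to $\Delta$ as $\eta\downarrow0$. For $\vartheta\in\{\mu,\sigma_0,\beta\}$, Remark 1 gives
$$\int\frac{d\vartheta(y)}{(x-y)^2+\eta^2}=\frac{\operatorname{Im}\hat\vartheta(x+i\eta)}\eta=\frac{\operatorname{Im}\hat\vartheta(x)}\eta+\operatorname{Re}\hat\vartheta'(x)+o(1)\quad\text{in }L^1(K).$$
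Expand $(\varphi(x)-\varphi(y))^2$ and use $\varphi\sigma_0=\mu$ in the cross term. The terms in $1/\eta$ cancel, leaving
$$\Delta=\int\varphi^2\operatorname{Re}\hat\beta'\,d\sigma_0+\int\big(\varphi^2\operatorname{Re}C'-2\varphi\operatorname{Re}b'\big)\,d\beta .$$
From $C=z/u-z$ and $\hat\beta'=(1-c)C'+c(zb)'$ we get
$$H\operatorname{Re}C'=X-H-DX+\frac\Omega H,\qquad\operatorname{Re}(zb)'=1-X-DX,\qquad x\operatorname{Re}b'=-DX .$$
Substituting,
$$\Delta=\Big\langle2(1-c)\Big(X-H+\frac\Omega H\Big)+c\,(H-H^2+\Omega)\Big\rangle. \tag{13}$$

*Step 3: cancellation.* Add (12) and (13), and subtract $A=\langle H(1-3c+4cX-cH)\rangle$. The terms in $\Omega/H$ cancel. The other terms containing derivatives, multiplied by $Y$, add up to
$$D\Big[\tfrac43(2c-1)Y^3-2cXY^3\Big],$$
whose integral against $dx/x$ is zero. The remaining integrand is
$$2(1-c)X+(1-2c)(4Y^2-3H)+c\,(8XY^2-4XH)=-\frac{\operatorname{Im}[u^2P(b)]}{Y}.$$
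By Lemma 3(a), it contributes $-u_0^2P(1-u_0)$. Hence
$$sJ'=A-\Delta\quad\text{almost everywhere}.$$
Since $J$ is continuous at $s=1$, this proves equality in (11).

For general $w$, approximate it in $L^2$ by conditional expectations on finite partitions. Then (11) follows from Lemma 3(b), bounded convergence for $A$ and Fatou's lemma for $\Delta$. ∎

### 3.4 Comparison with the oracle

**Theorem 2.** *Let $p,q>0$.*

*(a) If $w$ is not constant, then $\Delta(s)>0$ and*
$$\limsup_{k\to\infty}k\,\big(R_k-R(s)\big)\le-\frac{p^2}{1+p}\,\Delta(s)<0 .$$
*In particular, $R_k<R(s)$ for all sufficiently large $k$.*

*(b) If $w=1$, then for every $k\ge2$,*
$$\mathbb E\|\Xi^{CV}-\Sigma\|^2\to\frac{pq}{p+q}\Big(1+\frac{pq}{(k(p+q)-p)^2}\Big)>\frac{pq}{p+q}=R(s).$$

*Proof.* (a) By (7), (8) and (11),
$$R_k-R(s)\le pc\left[\int_{s_k}^s\big(A(r)-\Delta(r)\big)\frac{dr}r-\frac{A(s_k)}k\right].$$
We have $k\log(s/s_k)\to1$, $A$ is continuous and $\Delta$ is lower semicontinuous. The bound on the upper limit follows.

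Suppose that $\Delta(s)=0$. Then $\varphi$ equals a constant $\varphi_0$ almost everywhere for $\sigma_0$, so $\mu=\varphi_0\sigma_0$. By (5), $b=\varphi_0(\omega b+\kappa)$. Thus $B$ is a Möbius function of $\omega$, and so is $\Psi$. A Stieltjes transform that is a Möbius function comes from a single atom, so $w$ is constant.

(b) Here $B(\omega)=\kappa/(1+ps-\omega)$. The equation $Z(\omega)=x$ is quadratic, and the product of its roots is $(1+ps)x$. So $\varphi=1/(1+ps)$ on $\{Y>0\}$. This gives $J=\kappa/(1+ps)$ and $R(s)=pq/(p+q)$.

Since $\mathbb E\tau(E^2)\to1+p+q$ [8, Lemma 1], linear shrinkage satisfies
$$\mathbb E\|\theta E+(1-\theta)\mathbb 1-\Sigma\|^2\to\theta^2q+(1-\theta)^2p. \tag{14}$$
On a train set, the choice $\theta_k=p/(p+1/s_k)$ attains the oracle error $R(s_k)$. By Pythagoras, its distance to $\Xi_l^O$ tends to zero in $L^2$. Averaging over $l$ and using (1) gives $\Xi^{CV}=\theta_kE+(1-\theta_k)\mathbb 1+o(1)$ in $L^2$. Inserting $\theta_k$ in (14) finishes the proof. ∎

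#### 3.4.1 Optimal number of folds

**Corollary 1.** *Let $k_{\mathrm{opt}}(n)$ minimize $\mathbb E\|\Xi^{CV}-\Sigma\|^2$ over $2\le k\le t$. If $w$ is not constant, $k_{\mathrm{opt}}(n)$ is bounded. If $w=1$, it tends to infinity and the minimal error tends to $R(s)$.*

*Proof.* By Theorem 2, it suffices to show that the lower limit of the error is at least $R(s)$ along any sequence $k=k_n\to\infty$, leave-one-out included. We have $\tau((\Sigma-\Xi^O)\Xi^O)=0$ and $\tau((\Sigma-\Xi_l^O)\Xi_l^H)=0$. Therefore
$$\|\Xi^{CV}-\Sigma\|^2=\|\Xi^O-\Sigma\|^2+\|\Xi^{CV}-\Xi^O\|^2-\frac2k\sum_l\tau\big((\Xi_l^O-\Xi^O)\Xi_l^H\big).$$
By (1), $\mathbb E\|\Xi_l^H\|^2$ is bounded. For $g\in\mathcal R$, the matrix $g(S_l)-g(S)$ has rank $o(n)$ and bounded operator norm. Proposition 2, with $g$ close to $f$, then gives $\mathbb E\|\Xi_l^O-\Xi^O\|^2\to0$. This is uniform in $l$, because there are at most two fold sizes. So the expectation of the last term tends to zero. ∎

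## 4 Applications to particular noise distributions

### 4.1 Gaussian and uniform noise

For a standard Gaussian vector, or a uniform vector on the sphere of radius $\sqrt n$, we have $w=1$. CV can match the oracle in the limit but cannot beat it.

### 4.2 Gaussian, Student and Laplace norms

In the three families simulated in [8], $w=\zeta^2$, where $\zeta$ is a unit-variance Gaussian, Student or Laplace variable. Theorem 2(a) applies to all of them. It covers every Student law with more than four degrees of freedom, including those for which the quadratic approximation of [8] is undefined.

### 4.3 Log-normal norms

Suppose that $\log w$ has a density bounded by $\delta$, as for a widely spread log-normal norm. Then $\operatorname{Im}\Psi\le\pi s\delta$, so $Y=O(\delta)$ uniformly. For $s\geq1$, Lemma 3(a) gives $\langle F(\operatorname{Re}b)\rangle=\int_0^1F+O(\delta^2)$ for every polynomial $F$. Hence
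$$J=\frac13+O(\delta^2),\qquad A=\frac13-\frac c5+O(\delta^2).$$
For fixed $p$, $k\geq2$ and $q\le1-1/k$, Proposition 3 yields
$$R_k\le R(s)-\frac{pc}k\Big(\frac13-\frac c5\Big)+O(\delta^2).$$
So for small $\delta$ and $q\le1/2$, two folds already beat the oracle.

### 4.4 Rare large norms and general populations

The gain can be large, and it is not confined to the inverse Wishart ensemble.

**Proposition 5.** *Let $\Sigma$ be deterministic, with $\tau(\Sigma)=1$, eigenvalues in a fixed compact subset of $(0,\infty)$, and a limiting spectrum that is not a point mass. Let $\xi=\sqrt w\,g$, with $g$ standard Gaussian and independent of $w$. Suppose that $w$ takes two values in the ratio $M$, the larger with probability $\varepsilon q$. For fixed $k\geq2$,*
$$\frac{\mathbb E\|\Xi^{CV}-\Sigma\|^2}{\mathbb E\|\Xi^O-\Sigma\|^2}\longrightarrow\Big(1-\frac1k\Big)^2$$
*as $n\to\infty$, $M\to\infty$, $q\to0$ and $\varepsilon\to0$, in this order. The inner limits may be read as upper or lower limits.*

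*Proof.* Call the observations with the larger $w$ outliers. There are about $\varepsilon n$ of them. Let $\Theta$ have columns $\sqrt{\Sigma/n}\,g_j$ for the outliers $j$, and let $\Pi$ project onto its range. Put $L=\Sigma-\tau(\Sigma^2)\mathbb 1$, so that $\tau(\Sigma L)=0$.

Bernstein's inequality and a net argument give, in operator norm and with probability tending to one,
$$\Theta^TL^i\Theta=\tau(\Sigma L^i)\mathbb 1+O(\sqrt\varepsilon)\quad(i=0,1,2),\qquad E\propto\Sigma+O(\sqrt q)+Mq\,\Theta\Theta^T .$$
Oracles are bounded, so the exceptional event is negligible. Below, $o(1)$ denotes a term that vanishes in the first three limits.

By the Davis–Kahan theorem, the projector $\hat\Pi$ onto the large eigenvalues of $E$ is $\Pi+O(1/(Mq))$. The compression of $Mq\,\Theta\Theta^T$ to the range of $\mathbb 1-\hat\Pi$ is then $O(1/(Mq))$. So on this block $\Sigma$ is diagonal in the sample eigenbasis, up to $o(1)$. On the range of $\hat\Pi$, its off-diagonal part has norm at most $\|\hat\Pi L\hat\Pi\|=O(\varepsilon)+o(1)$.

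Now $\Sigma-\Xi^O$ is the off-diagonal part of $\Sigma$ in the sample eigenbasis, so only the two cross blocks remain. Since $\|\Pi-\Theta\Theta^T\|=O(\varepsilon)$, we obtain in Frobenius norm
$$\Sigma-\Xi^O=\Theta\Theta^TL+L\Theta\Theta^T+O(\varepsilon)+o(1).$$
The main term has squared norm $2\varepsilon\,\tau(\Sigma L^2)+O(\varepsilon^{3/2})$, and $\tau(\Sigma L^2)$ has a positive limit.

The same expansion holds for each train set. Its main term is a sum over outliers, and each outlier lies in exactly $k-1$ train sets. Averaging over folds therefore multiplies the main term by $1-1/k$. We conclude with (1). ∎

This example shows the mechanism. Large observations force their own directions into the sample eigenbasis, and no choice of eigenvalues repairs the damage. The split that holds such an observation out is free of its effect.

## 5 Conclusion

For an inverse Wishart population and rotationally invariant noise, $k$-fold CV asymptotically beats the oracle exactly when the norm of the noise does not concentrate. It then beats every estimator that keeps the sample eigenvectors, including nonlinear shrinkage. The advantage is lost if $k$ grows with the dimension, so the $\sqrt n$ rule found for the holdout does not carry over to the $k$-fold method on such data.

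Two questions remain open. Theorem 2 does not give the smallest successful $k$ explicitly. For other populations we have only Proposition 5, and no characterization of the noises for which CV wins.

## 6 Appendix

### 6.1 Proof of Proposition 1

Let $N=\frac1n\sum_j\xi_j\xi_j^T$ and $Q=(N-zW)^{-1}=\sqrt\Sigma\,G\sqrt\Sigma$. Then
$$\tau(\Sigma G)=\tau(Q),\qquad\tau(G)=\tau(WQ),\qquad\tau(\Sigma G_1\Sigma G_2)=\tau(Q_1Q_2).$$
Resampling one $\xi_j$ or one column of $\Gamma$ changes $Q$, $WQ$ and $Q_1Q_2$ by matrices of bounded rank whose operator norms have bounded moments. By the Efron–Stein inequality, the three traces have variance $O(1/n)$.

Fix $z\in\mathbb C^+$ and pass to a subsequence along which $\tau(Q)$ and $\tau(WQ)$ converge. Call the limits $e$ and $m$ for now. Since $\mathbb E\tau(\Sigma S)$ is bounded, $\operatorname{Im}e>0$. Put $a=s\,\mathbb E[w/(1+we)]$. Then $\operatorname{Im}a\le0$, so $\bar G$ has operator norm at most $1/\operatorname{Im}z$.

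*Averaging over the noise.* We use the leave-one-out argument of [15]. Let $G^-$ be the resolvent without $y=y_1$, and let $M$ be a function of $\Sigma$ with uniformly bounded operator norm. The Sherman–Morrison formula gives
$$\mathbb E\tau(MGS)=\frac tn\,\mathbb E\,\frac{y^TMG^-y/n}{1+y^TG^-y/n}=a\,\mathbb E\tau(MG\Sigma)+o(1).$$
For the second equality, quadratic forms concentrate on the sphere, and $|\xi_1|$ is independent of $(\Sigma,G^-)$. The denominator has modulus at least $\operatorname{Im}z/|z|$, so the ratio is bounded in $L^2$.

As $GS=\mathbb 1+zG$, we obtain $\mathbb E\tau(M[G(a\Sigma-z)-\mathbb 1])\to0$. Taking $M=\bar G\,(\mathbb E[G|\Sigma]-\bar G)^*$ gives $\mathbb E\|\mathbb E[G|\Sigma]-\bar G\|^2\to0$. Taking $M=\mathbb 1$ gives
$$1+zm=ae=\Psi(-1/e). \tag{15}$$

*Averaging over the population.* Let $F$ be $Q$ or $Q_1Q_2$, and write its differential in $W$ as $dF=\sum_iL_i\,dW\,M_i$. Gaussian integration by parts in $\Gamma$, as in Haff's identity [16], gives
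$$\mathbb E\tau(WF)=(1+p)\,\mathbb E\tau(F)+p\sum_i\mathbb E\big[\tau(L_i)\,\tau(M_iW)\big]+O(1/n).$$

Since $dQ=zQ\,dW\,Q$, the choice $F=Q$ yields $m=(1+p)e+pzem$. Together with (15), this says $Z(-1/e)=z$. By Theorem 1, $e=-1/\omega(z)$. So $e$, $m$ and $a$ are the functions in (3), and the whole sequence converges.

For $F=Q_1Q_2$, use $Q_1-Q_2=(z_1-z_2)Q_2WQ_1$ to obtain
$$(1-pz_1e_1)\,\frac{e_1-e_2}{z_1-z_2}=(1+p+pz_2m_2)\,\mathbb E\tau(Q_1Q_2)+o(1).$$
Finally, $1-pze=(1+p)(1-cb)$ and $1+p+pzm=(1-cb)^{-1}$, which gives (4). ∎
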